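# Near-Optimal Training with a Frozen Random Classifier Can Destroy Personalization in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized hierarchical split federated learning (PHSFL) trains the body of a network under a frozen random classifier and then fine-tunes the classifier for each client. We show that even global optimality in the first stage cannot guarantee success in the second. For $C$ classes and sufficiently wide ReLU networks of any depth, we construct label-skewed tasks with scalar inputs and an arbitrarily small fraction of outliers. With a trained classifier, all near-minimizers of the cross-entropy loss are almost perfectly accurate. With a frozen classifier drawn from a symmetric density, with high probability, all near-minimizers have personalized accuracy at most about $\sqrt{8/C}$, however the classifier is fine-tuned. With two labels per client, the bound is about $1/2+2/C$. The cause is a trade-off between the frozen training loss and the best attainable personalized accuracy. Conversely, at large widths, widening the last hidden layer by a factor of about $C$ recovers the trained-classifier loss on every task, and a factor of $C-1$ can be necessary. The results concern near-minimizers, not the trajectory of a particular optimizer.

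## I. Introduction

Split federated learning lets weak devices train a large model by placing most of its layers on edge servers. When clients see different labels, one shared model may serve many of them poorly. A common remedy is to share the feature extractor, or *body*, and give each client its own classifier, or *head*.

Pervej and Molisch [1] combine these ideas in PHSFL, which keeps the head at its random initial value until the final fine-tuning stage. They state a stationarity bound for the training stage. They also report a personalized accuracy of 87.1% on label-skewed CIFAR-10, against 79.6% for hierarchical split federated learning (HSFL), which trains the head throughout.

One would like to turn this observation into a theorem. The head is refitted in the end, so any harm done by freezing it might seem temporary. We show that the harm can be permanent, even if the stationarity bound is strengthened all the way to global optimality.

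### A. State of the Art

Wang *et al.* [2] bound the gradient norm of hierarchical stochastic gradient descent (SGD). Like the bound in [1], theirs does not address the quality of the learned features.

Hoffer *et al.* [3] found that a fixed classifier often costs little accuracy, while noting possible difficulties with correlated classes. Oh *et al.* [4] introduced the freeze-then-fine-tune rule used by PHSFL. Theoretical support for fixed classifiers comes mainly from models in which every sample's feature vector is a free variable [5], [6]. These analyses have also motivated federated methods [7].

The closest negative results we know concern linear networks. Collins *et al.* [8] show that federated averaging learns a shared representation where distributed gradient descent can fail. Kumar *et al.* [9] show that fine-tuning from a random head can distort pretrained features. In both works, the head is trained and the failure comes from the gradient dynamics.

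### B. Research Gaps and Our Contributions

Free-feature models cannot describe how a frozen head changes the use of a limited number of hidden units. We know of no earlier result limiting what fine-tuning can recover afterwards. We prove the following.

- On an explicit family of tasks, every body obeys a trade-off: a lower frozen-head loss forces a lower ceiling on personalized accuracy (Theorem 1).
- For wide networks and random heads, this ceiling is close to chance at all near-minimizers when $C$ is large. The same architecture with a trained head is almost perfect (Theorem 2).
- The factor in last-layer width needed to match the trained-head loss on all tasks is asymptotically between $C-1$ and $C$ (Theorem 3).

We use two known tools: the folding construction for deep ReLU networks [10], [11] and Wendel's theorem [12]. Our Lemma 5 packs random points into simplices around the origin by iterated removal, in the spirit of Rödl's method [13]. Related random partitions are studied in [14].

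## II. System Model and Preliminaries

### A. Network Model

Labels lie in $\mathbb Z_C$, where $C\ge2$. The body $\mathbf w$ is a fully connected ReLU network with biases and $L\ge1$ hidden layers of widths $n_1,\dots,n_{L-1},m$. Its output is $\phi_{\mathbf w}(x)\in\mathbb R^m$. A head consists of $H=[h_1,\dots,h_m]\in\mathbb R^{C\times m}$ and $\mathbf b\in\mathbb R^C$. The logits and the loss are

$$g(x)=H\phi_{\mathbf w}(x)+\mathbf b,\qquad \ell(z,y)=\ln\sum\nolimits_c e^{z_c}-z_y .$$

The prediction is the label with the largest logit, with ties broken in a fixed order. Put

$$P=\prod\nolimits_{i<L}n_i,\qquad \bar P=\prod\nolimits_{i<L}(n_i+1),\qquad \theta=\bar P/P .$$

There are $C$ equally weighted clients, so the global loss is $f=\frac1C\sum_u f_u$. The cut layer, the assignment of clients to edge servers and the aggregation periods do not change $f$. Our results hold for every choice of them.

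### B. Preliminaries: Training and Fine-Tuning

A body is **$\xi$-optimal for PHSFL** if its loss under the frozen head is within $\xi$ of the infimum over bodies. It is **$\xi$-optimal for HSFL** if, with some head, its loss is within $\xi$ of the infimum over bodies and heads.

Our tasks consist of clean samples and outliers. The **personalized accuracy** $A(\mathbf w)$ is the mean over clients of the best accuracy that any head achieves on that client's clean samples. It therefore bounds the outcome of every rule for fine-tuning the head.

Logits matter only modulo the all-ones vector $\mathbf 1$. We measure them by $\|z\|=\max_c z_c-\min_c z_c$, which is a norm on $\mathbb R^C/\mathbb R\mathbf 1$. For $2\le R\le C$, define

$$\gamma_R(H)=\frac{\min\{\|H\lambda\|:\ \lambda\text{ is a probability vector with fewer than }R\text{ nonzero entries}\}}{\max_j\|h_j\|}\in[0,1],$$

with $0/0=0$.

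## III. A Hard Task for Personalized Split Hierarchical FL

The task has four parameters: the number $s\in\{2,\dots,C\}$ of clean labels per client, a positive multiple $q$ of $C$, an outlier weight $\rho\in(0,1/4]$, and a resolution $\delta\in(0,1/2)$.

**Step 1 - Cells.** Divide $[0,6q)$ into the cells $[6i,6i+6)$. Client $u\in\{0,\dots,C-1\}$ owns those with $uq/C\le i<(u+1)q/C$. Its clean labels are $Y_u=\{u,\dots,u+s-1\}\subseteq\mathbb Z_C$.

**Step 2 - Samples.** A cell of client $u$ with center $c$ contains:

- the $s$ *clean samples* $(c+a\delta/s,\ u+a)$, for $a=0,\dots,s-1$;
- the $4C$ *outliers* $(c+t,\ y)$, for $t\in\{\pm1,\pm2\}$ and $y\in\mathbb Z_C$.

**Step 3 - Unfolding.** Let $\tau(x)=\operatorname{dist}(x,12q\mathbb Z)$ on $[0,6qP]$. Replace each sample by its $P$ preimages under $\tau$, keeping its label and owner. There are now $k=Pq$ cells. For $L=1$, this step changes nothing.

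**Step 4 - Loss.** The loss of a cell is $1-\rho$ times its mean clean loss plus $\rho$ times its mean outlier loss. The client loss $f_u$ is the average over its cells. For rational $\rho$, this is an ordinary empirical loss with repeated samples.

Guessing uniformly in $Y_u$ gives accuracy $1/s$ and clean loss $\ln s$. We define the training progress $G$ and a small error term $\omega$ by

$$G(\mathbf w)=1-\frac{f(\mathbf w,H,\mathbf b)}{(1-\rho)\ln s},\qquad \omega=3s^2\rho\ln(C/\rho).$$

## IV. Theoretical Analysis

### A. Assumptions

Fix $\varepsilon\in(0,1/10]$ and put

$$J=\max\{4C,\lceil8\ln(1/\varepsilon)\rceil+1\},\qquad t_*=\lceil (J/C)\ln(1/\varepsilon)\rceil,\qquad m_0=5J^{t_*}/\varepsilon^3 .$$

For fixed $\varepsilon$, the quantity $m_0$ is polynomial in $C$.

**Assumption 1 (Random head).** The entries of $H$ are independent draws from one symmetric density, such as a centered Gaussian or uniform density. The frozen bias $\mathbf b$ is arbitrary.

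**Assumption 2 (Wide layers).** We have $m\ge\max\{2q,m_0\}$ and $\sum_{i<L}1/n_i\le\varepsilon$.

Under Assumption 1, almost surely any set of at most $C-1$ columns is linearly independent modulo $\mathbf 1$. In particular, $\gamma_C(H)>0$.

### B. Personalization Analysis

The first theorem needs neither assumption. All proofs are in the appendix.

**Theorem 1 (Trade-off).** *Let $2\le R\le C$, and let the frozen head satisfy $\delta\le\rho\gamma_R(H)/(8C)$. On the task of Section III, every body satisfies*

$$G(\mathbf w)\le\frac{\theta(m+R)}{Rq},\tag{1}$$

$$A(\mathbf w)\le\frac1s+\Big(1-\frac1s\Big)\Big[\frac{\theta(m+2C)}{q}-(R-2)\,G(\mathbf w)\Big].\tag{2}$$

**Remark 1 (Mechanism).** A trained head resolves a cell with two hidden units. Taking $R=C$, the proof shows that a frozen head needs $C$ units to switch inside a cell before its loss can fall below the guessing level. The only exceptions are the few cells where earlier layers have breakpoints. Reducing the loss thus concentrates the units in a few cells. Elsewhere the features are affine over long stretches, and no new head can repair them.

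**Theorem 2 (Separation).** *Suppose Assumptions 1 and 2 hold and $\rho$ is small enough that $\omega\le\varepsilon/C$. There is a $\delta_0>0$, independent of the realization of $H$, such that for each $\delta\le\delta_0$ the following hold on the task of Section III, for all $\xi>0$, with probability at least $1-3\varepsilon$.*

*(a) Every body that is $\xi$-optimal for HSFL has $A(\mathbf w)\ge1-\varepsilon-2\xi$.*

*(b) Every body that is $\xi$-optimal for PHSFL has*

$$A(\mathbf w)\le\frac1s+\frac mq\Big(\frac{s-1}{C+s-2}+11\varepsilon\Big)+2C\xi.\tag{3}$$

*(c) If $(1-5\varepsilon)m\ge(C+s-2)q$, every body that is $\xi$-optimal for PHSFL has $A(\mathbf w)\ge1-\varepsilon-2\xi$.*

**Remark 2 (Size of the gap).** Take $m=2q$. Up to the additive term $22\varepsilon+2C\xi$, the bound (3) equals $1/2+2/C$ for $s=2$. For $C\ge3$ and $s=\lceil\sqrt{C/2}\,\rceil$, it is at most $\sqrt{8/C}$ up to the same term. Hence near-optimal PHSFL cannot guarantee any fraction of the accuracy of near-optimal HSFL that is independent of $C$.

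**Remark 3 (Optimization tolerance).** The factor $C$ multiplying $\xi$ has the right order. In Theorem 2, let $s=2$ and $2q+C^2\le m\le3q$. Take the body of Lemma 4 with $r=0$, and add the $2q$ units of Lemma 2 scaled by a tiny positive factor. This body has $A=1$ and $f<(1-\rho)\ln2+\omega$. By (1) with $R=C$, it is $(4/C)$-optimal for PHSFL. It is the last $O(1/C)$ of training progress that destroys personalization.

**Remark 4 (Resolution).** For Gaussian heads, one may take $\delta_0=\rho/(8\lceil m^{3/\varepsilon}\rceil)$ if $11\varepsilon$ is replaced by $12\varepsilon$ in (3). For fixed $\varepsilon$, inverse-polynomial spacing of the samples is therefore enough.

**Theorem 3 (Width that compensates for freezing).** *Suppose Assumption 1 holds, and let $m'\ge1$.*

*(a) Let $m\ge m_0$ and $(1-4\varepsilon)m\ge C(m'+1)$. With probability at least $1-\varepsilon$, every network with last hidden width $m'$ and an arbitrary head has the same softmax outputs as some network with last hidden width $m$, the same earlier layers, and the frozen head. This holds in every input dimension and at every depth.*

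*(b) For $L=1$, there is a finite task on which, whenever $m<(C-1)m'$, the infimum of the frozen-head loss almost surely exceeds the optimal trained-head loss at width $m'$.*

## V. Numerical Values and Discussions

The table evaluates (3) at $m=2q$ as $\varepsilon,\xi\to0$, rounded up. Its entries are proved limits, not simulations.

| Classes $C$ | Labels per client $s$ | Guessing | PHSFL, at most | HSFL |
|---|---|---|---|---|
| 10 | 2 | 50% | 70% | 100% |
| 100 | 2 | 50% | 52% | 100% |
| 100 | 8 | 12.5% | 26% | 100% |
| 1000 | 23 | 4.4% | 9% | 100% |

These results do not contradict the experiments in [1]. Our tasks are designed to exhaust the network, and $m_0$ far exceeds the width 256 used there. Theorem 1 does apply at small widths. For example, take $L=1$, $C=10$, $m=256$, $q=120$, $s=2$ and sufficiently small $\delta$. Every frozen-head model then has loss at least $0.77(1-\rho)\ln2$, while a trained head achieves at most $\omega$.

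We do not claim that SGD finds near-minimizers on these tasks for either method. Theorem 2 also does not cover heads designed with repeated or opposite columns, a trainable linear projection before the head, or fine-tuning of the body.

## VI. Conclusions

Fine-tuning the head does not always undo the effect of freezing it. On our tasks, the frozen objective rewards spending about $C$ hidden units on work that two could do, and the features that clients need elsewhere are lost. No improvement in the optimization guarantee alone can therefore give PHSFL a general personalization guarantee. Such a guarantee must also use the structure of the data, the bias of the optimizer, or spare capacity.

## Appendix: Proofs

All identities between logit vectors are modulo $\mathbf 1$. A set of $C$ columns of $H$ is a **simplex** if it spans $\mathbb R^C/\mathbb R\mathbf 1$ and has a vanishing combination with strictly positive coefficients. We use the elementary inequalities

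$$|\ell(z,y)-\ell(z',y)|\le\|z-z'\|,\qquad \frac1C\sum_y\ell(z,y)\ge\frac{\|z\|}{C},\qquad \frac1s\sum_{y\in Y_u}\ell(z,y)\ge\ln s.\tag{4}$$

The second holds because its left side is at least the largest entry of $z$ minus the mean entry. The third is Jensen's inequality. The first gives $\ell(z,y)\le\ln C+\|z\|$.

Put $M=\ln(C/\rho)\ge1+\ln C$. A sample whose correct logit exceeds all others by at least $M$ has loss at most $Ce^{-M}=\rho$.

### A. Proof of Theorem 1

A layer of width $n_i$ splits each interval on which its input is affine into at most $n_i+1$ such intervals. Hence the pre-activations of the last hidden layer have fewer than $\bar P$ breakpoints in total. Call a cell *exceptional* if it contains one, and let $N_0\le\bar P$ count these cells.

For any other cell $i$, let $d_i$ count the last-layer units whose pre-activation is nonconstant on the cell and vanishes in it. We call such a zero a *kink*. Each unit has at most one kink per affine interval, so

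$$\sum\nolimits_i d_i\le\bar Pm.\tag{5}$$

Let $N_R$ count the cells with $d_i\ge R$. By Lemma 1, each cell with $d_i<R$ has loss at least $(1-\rho)\ln s$. All losses are nonnegative, so

$$kG\le N_0+N_R.\tag{6}$$

Since $N_R\le\bar Pm/R$ and $k=Pq$, this proves (1).

Call a cell *busy* if it is exceptional or has $d_i\ge2$. Let $N_{\rm b}$ count the busy cells and $N_1$ the cells with $d_i=1$. By (5) and (6),

$$\begin{aligned}2N_{\rm b}+N_1&=2N_0+\sum\nolimits_i\min\{d_i,2\}\\&\le2N_0+\bar Pm-(R-2)N_R\\&\le\bar P(m+C)-(R-2)kG.\end{aligned}\tag{7}$$

Now give each client an arbitrary head. Restrict client $u$'s predictions to $Y_u$, which keeps every correct clean prediction correct. On an interval where the features are affine, each label is predicted on a subinterval. The prediction therefore changes at most $s-1$ times there.

The cells form $PC$ consecutive blocks, each owned by one client. Deleting the busy cells leaves at most $PC+N_{\rm b}$ runs of consecutive cells within blocks.

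Consider a run of $n$ cells with $t$ kinks. It is covered by at most $t+1$ closed intervals with affine features, so its prediction changes at most $(s-1)(t+1)$ times. A cell with $j$ correct clean samples contains at least $j-1$ changes, because its clean labels are distinct. The run thus has at most $n+(s-1)(t+1)$ correct clean samples.

A busy cell has at most $1+(s-1)$ correct clean samples. Summing over runs and busy cells gives

$$sk\,A\le k+(s-1)(2N_{\rm b}+N_1+PC).$$

Substituting (7) and using $P\le\bar P$ proves (2). ∎

### B. Proof of Theorem 2

A misclassified sample has loss at least $\ln2$, and $(1-\rho)\ln2\ge1/2$. Hence every model satisfies

$$A\ge1-2f.\tag{8}$$

By Lemma 2, the HSFL infimum is at most $\omega\le\varepsilon/2$. This proves (a).

For the remaining parts, put

$$\mu=\frac{m}{C+s-2},\qquad r=\min\Big\{\frac qC,\Big\lfloor\frac{(1-5\varepsilon)\mu}{C}\Big\rfloor\Big\}.$$

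Since $m\ge m_0$, we have $\mu\ge C^2/\varepsilon^3$. Each of the following three events has probability at least $1-\varepsilon$.

*Resolution.* Since $\gamma_C(H)>0$ almost surely, we can fix $\delta_0>0$ so that $\delta_0\le\rho\gamma_C(H)/(8C)$ with this probability.

*Simplices.* Apply Lemma 5 to the first $\lfloor C\mu\rfloor\ge m/2-1\ge2J^{t_*}/\varepsilon^3$ columns. They contain at least $(1-4\varepsilon)(\mu-1)\ge C(r+2)$ disjoint simplices.

*Other columns.* For each label $y$, at least $(s-2)r$ of the remaining columns have their unique largest entry at $y$. This is vacuous for $s=2$. For $s\ge3$, the count is binomial with mean $E\ge(s-2)\mu/C$. By Chebyshev's inequality, it falls below $(1-5\varepsilon)E$ with probability at most $1/(25\varepsilon^2E)\le\varepsilon/C$. Take a union bound over $y$.

Assume that all three events hold. Lemma 4 gives

$$\inf_{\mathbf w}f\le(1-\rho)(1-Cr/q)\ln s+\omega.\tag{9}$$

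Under the hypothesis of (c), $Cr=q$. Then (8) and (9) prove (c).

For (b), we may assume $\mu\le q$, since otherwise the right side of (3) exceeds one. Then $Cr\ge(1-5\varepsilon)\mu-C\ge(1-6\varepsilon)\mu$. By (9), every $\xi$-optimal body satisfies

$$G\ge(1-6\varepsilon)\mu/q-2(\omega+\xi).$$

Assumption 2 gives $\theta\le e^\varepsilon\le1+2\varepsilon$ and $2C\le\varepsilon m$. Hence $\theta(m+2C)\le(1+4\varepsilon)m$. With $R=C$, the bracket in (2) is at most

$$\frac{m-(C-2)\mu}{q}+\frac{10\varepsilon m}{q}+2C(\omega+\xi)\le\frac{s\mu}{q}+\frac{11\varepsilon m}{q}+2C\xi,$$

where we used $2C\omega\le2\varepsilon\le\varepsilon m/q$. This proves (3).

For Remark 4, take $R=\lceil(1-\varepsilon)C\rceil$ instead and obtain the first event from Lemma 6. The bound on the bracket grows by at most $(C-R)\mu/q\le\varepsilon m/q$. ∎

### C. Proof of Theorem 3

(a) By Lemma 5, with probability at least $1-\varepsilon$ there are $m'+1$ disjoint simplices. Every vector $v$ is a nonnegative combination $\sum_j\lambda_jh_j$ of the columns of a simplex: take any representation and add a large multiple of the positive vanishing combination. For any pre-activation $p(x)$,

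$$v\,(p(x))_+=\sum\nolimits_jh_j(\lambda_jp(x))_+ .$$

Thus one simplex reproduces one unit with an arbitrary outgoing vector. The last simplex, with $p\equiv1$, corrects the bias.

(b) Use the inputs $4i-1,4i,4i+1$ for $1\le i\le m'$. Let the label frequencies be the softmax of

$$g^*(x)=(\ln2)\,e_0\sum\nolimits_{i=1}^{m'}(x-4i)_+ ,$$

where $e_y$ denotes a standard basis vector. These frequencies are positive and rational, so they define a finite dataset, which we give to every client. The width-$m'$ network $g^*$ has the least possible loss. Any sequence of models approaching that loss has logits converging to $g^*$ at these inputs.

Almost surely, $e_0$ lies outside each of the finitely many spans of at most $C-2$ columns. If $m<(C-1)m'$, every frozen-head network has a window $(4i-1,4i+1)$ with at most $C-2$ kinks. Its second difference $g(4i+1)-2g(4i)+g(4i-1)$ lies in one of these spans. It is therefore bounded away from the value $(\ln2)e_0$ for $g^*$, uniformly over bodies. This rules out convergence. ∎

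### D. Supporting Lemmas

**Lemma 1.** *If $\delta\le\rho\gamma_R(H)/(8C)$, every nonexceptional cell with $d_i<R$ has loss at least $(1-\rho)\ln s$.*

*Proof.* Translate the center to $0$ and write $\gamma=\gamma_R(H)$. Since $(-x)_+=x_+-x$, on $[-2,2]$ we have

$$g(x)=\text{affine}+\sum\nolimits_{j\in S}\lambda_jh_j(x-t_j)_+,\qquad \lambda_j>0,\quad |t_j|\le2,\quad |S|<R.$$

Direct evaluation gives

$$g(2)-g(1)-g(-1)+g(-2)=\sum\nolimits_{j\in S}\lambda_j\min\{1,2-|t_j|\}\,h_j .$$

Let $V=\sum_{t\in\{\pm1,\pm2\}}\|g(t)\|$. The coefficients on the right are nonnegative, so the definition of $\gamma$ yields

$$\sum\nolimits_{|t_j|\le1}\lambda_j\|h_j\|\le V/\gamma .$$

This bounds the difference between any two slopes of $g$ on $[-1,1]$. The mean slope there has norm at most $V/2$. Hence $g$ is $(2V/\gamma)$-Lipschitz on $[-1,1]$.

The clean samples lie within $\delta$ of $0$. By (4), their mean loss is at least $\ln s-2\delta V/\gamma$, and the mean outlier loss is at least $V/(4C)$. The cell loss is therefore at least

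$$(1-\rho)\ln s+V\Big(\frac{\rho}{4C}-\frac{2\delta}{\gamma}\Big)\ge(1-\rho)\ln s.\qquad∎$$

**Lemma 2.** *The first $L-1$ layers can supply $\tau(x)$ to the last hidden layer. With a trained head, $2q$ last-layer units then classify all clean samples correctly and achieve $f\le\omega$.*

*Proof.* On $[0,1]$, let

$$T_n(x)=\operatorname{dist}(nx,2\mathbb Z)=(nx)_++2\sum\nolimits_{i=1}^{n-1}(-1)^i(nx-i)_+ .$$

This function uses $n$ units, and $T_n\circ T_{n'}=T_{nn'}$. Since $\tau(x)=6q\,T_P(x/(6qP))$, the first claim follows. It now suffices to work on $[0,6q]$.

In a cell of client $u$ with center $c$, put $v=s(x-c)/\delta$. For $v\in[0,s-1]$, set

$$g_{u+a}=M\big(1+v^2-(v-a)^2\big),\qquad 0\le a<s,$$

and set the other logits to zero. These logits are affine in $x$ and have absolute value at most $s^2M$. At $v=a$, label $u+a$ leads by at least $M$.

Interpolate linearly between these intervals and extend by constants at both ends. The result has at most $2q$ breakpoints, so $2q$ units and an output bias represent it. Its loss is at most $\rho+\rho(\ln C+2s^2M)\le\omega$. ∎

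**Lemma 3.** *Let $X\subset\mathbb R$ be finite, let $t\notin X$, and let $p:\mathbb R\to\mathbb R^C$ be affine. The units of one simplex can output $0$ at the points of $X$ left of $t$ and $p(x)$ at those right of $t$.*

*Proof.* Write $p(x)=\sum_j(\lambda_j(x-t)+\nu_j)h_j$. Add a multiple of the positive vanishing combination to $(\lambda_j)$ so that $\lambda_j|x-t|>|\nu_j|$ for all $j$ and all $x\in X$. Use the units $(\lambda_j(x-t)+\nu_j)_+$. ∎

**Lemma 4.** *Let $0\le r\le q/C$ be an integer. Suppose $H$ contains $C(r+2)$ disjoint simplices and, for each $y$, a further $(s-2)r$ columns with unique largest entry at $y$. Then some body has*

$$f<(1-\rho)(1-Cr/q)\ln s+\omega .$$

*For $r=0$, it uses only $C^2$ last-layer units.*

*Proof.* By Lemma 2, work on $[0,6q]$. Call the first $r$ cells of each client *served*. For client $u$, place a marker at the left end of its interval, one between the last two clean samples of each served cell, and one at the right end of its served cells. Merge coincident markers.

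Define a target that is affine between consecutive markers:

- From the client's left end to the first marker inside a cell, it is $Me_u$.
- Between consecutive markers inside cells, it is the affine function equal to $Me_{u+s-1}$ at the last clean sample of the earlier cell and to $Me_u$ at the first clean sample of the later cell.
- From the last such marker to the end of the served cells, it is $Me_{u+s-1}$.
- On the unserved cells, it is $M\sum_{y\in Y_u}e_y$.

By Lemma 3, one simplex per marker realizes this target on the data. The leftmost simplex also cancels $\mathbf b$. For $r=0$, only $C$ markers are needed.

The first and last clean samples of each served cell now have loss at most $\rho$. Treat its samples $a=1,\dots,s-2$ in increasing order. For sample $a$, take an unused column whose unique largest entry is at $u+a$. Give its unit a kink between samples $a-1$ and $a$, and a positive slope large enough to make the loss at sample $a$ at most $\rho$. Earlier samples are unaffected.

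The sum of these added units is affine beyond the cell's marker. Subtract that affine function from the one implemented by the marker's simplex. All samples beyond the marker are then unaffected too. Each label needs exactly $(s-2)r$ such columns. Set all unused units to zero.

Served clean samples have loss at most $\rho$. Unserved clean samples have loss at most $\ln(s+Ce^{-M})\le\ln s+\rho$. At every outlier, the target lies in $[0,M]^C$, so the loss is at most $\ln C+M$. The claim follows from $\rho(1+\ln C+M)\le2\rho M<\omega$. ∎

**Lemma 5.** *Under Assumption 1, any fixed set of $n\ge2J^{t_*}/\varepsilon^3$ columns contains at least $(1-4\varepsilon)n/C$ disjoint simplices with probability at least $1-\varepsilon$.*

*Proof.* We use Wendel's theorem [12] in the following form. Let $J$ random vectors in $\mathbb R^D$ be independent and symmetric about the origin, with every $D$ of them almost surely linearly independent. Then their convex hull misses the origin with probability $\Pr[\mathrm{Bin}(J-1,\frac12)\le D-1]$.

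Here $D=C-1$ and $C-2\le(J-1)/4$. By Hoeffding's inequality, this probability is at most $e^{-(J-1)/8}\le\varepsilon$. If the hull contains the origin, Carathéodory's theorem and general position provide a simplex.

We define batches recursively. A level-$0$ batch is one column, which is its own *survivor*. A level-$t$ batch consists of $J$ disjoint level-$(t-1)$ batches, each with an ordered list of $(J-C)^{t-1}$ survivors. Its $i$th *row* consists of the $i$th survivor of each sub-batch. From each row, remove the lexicographically first simplex if there is one, and otherwise remove the first $C$ entries. List the remaining $(J-C)^t$ columns in order as the survivors.

Negating all columns of a batch preserves their joint law and every index choice in this procedure. Each survivor is therefore symmetric. The entries of a row come from disjoint sub-batches, so they are independent. By Wendel's theorem, each row yields a simplex with probability at least $1-\varepsilon$.

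Over all its levels, a level-$t_*$ batch removes a deterministic fraction $1-(1-C/J)^{t_*}\ge1-\varepsilon$ of its columns. The expected fraction placed in simplices is thus at least $1-2\varepsilon$.

The $n$ columns contain at least $\varepsilon^{-3}$ disjoint level-$t_*$ batches, which cover at least $(1-\varepsilon)n$ columns. By Chebyshev's inequality, their average fraction in simplices is at least $1-3\varepsilon$, except with probability at most $\varepsilon/4$. Finally, $(1-\varepsilon)(1-3\varepsilon)\ge1-4\varepsilon$. ∎

**Lemma 6.** *Let $H$ have independent centered Gaussian entries of equal variance. Let $m\ge m_0$, $R=\lceil(1-\varepsilon)C\rceil$ and $n=\lceil m^{3/\varepsilon}\rceil$. Then $\gamma_R(H)>C/n$ with probability at least $1-\varepsilon$.*

*Proof.* By scale invariance, assume unit variance. Chebyshev's inequality and a union bound give $\max_j\|h_j\|\le m$, except with probability $4C/m\le\varepsilon/2$.

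Consider the probability vectors with fewer than $R$ nonzero entries. At most $(2m)^Cn^{R-2}$ of them have all entries in $\frac1n\mathbb Z$, and these approximate all the others within $\ell_1$ distance $C/n$. So if $\gamma_R\le C/n$ and $\max_j\|h_j\|\le m$, some such grid vector has $\|H\lambda\|\le2mC/n$.

For a fixed grid vector, the entries of $H\lambda$ are independent Gaussians of variance at least $1/C$. Conditioning on one entry gives $\Pr[\|H\lambda\|\le t]\le(t\sqrt C)^{C-1}$. Since $C-R+1\ge\varepsilon C$, the union bound over the grid is at most

$$\big(4m^2C^{3/2}n^{-\varepsilon}\big)^C\le\big(4C^{3/2}/m\big)^C\le\varepsilon/2.\qquad∎$$
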